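# Optimal Combination of Conservative $p$-Values: Soft-Thresholding and an Arccosine Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimality theory for combining $p$-values usually takes the null $p$-values to be exactly uniform. This paper determines the best guaranteed power when they may be conservative. The $n$ inputs are independent, and each is a signal with a given probability and a given law. If the null $p$-values are only known to be valid, the soft-thresholding TFisher test is maximin among all tests for Beta$(a,1)$ signals, at every $n$ and with an explicit threshold. It is asymptotically maximin at the detection boundary for Gaussian signals.

Our main result concerns two-sided Gaussian and chi-squared tests whose null variances are overstated by unknown amounts. For signals of variance $1/a$, with $1/2<a<1$, the critical signal proportion is $n^{-\arccos(2a-1)/\pi}$ times an explicit power of $\log n$. We obtain the exact limiting maximin power, including its constant. We do the same for mean shifts of size $\sqrt{2r\log n}$ with $0<r<1/(2\pi)$. In these ranges the optimal test sums an oscillating score, and every monotone rule needs polynomially more signals. For $1/(2\pi)\le r<1$, the classical detection boundary remains attainable.

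## 1. Introduction

Combining $p$-values is a standard way to decide whether a group of studies or features contains any signal. When only some inputs are signals, it is natural to discount the large $p$-values. This idea underlies the truncated product method (TPM; Zaykin et al., 2002) and the rank truncated product (RTP; Dudbridge and Koeleman, 2003). Zhang, Tong, Landers and Wu (2018) placed these methods in a family called TFisher and singled out the soft-thresholding statistic
$$W_s(\tau)=\sum_{i=1}^n(-2\log P_i+2\log\tau)_+ .\tag{1}$$
Their evidence consists of local optimality conditions for efficiency measures within the family, together with numerical comparisons. This leaves open whether (1) is optimal among all tests, and what the best test is when it is not. Classical Bahadur theory with fixed $n$ does not separate soft from hard thresholding (Fang, Chang and Tseng, 2022).

We answer these questions when the inputs without signal may be conservative. With exactly uniform nulls, the limits of detection are well understood (Ingster, 1997; Donoho and Jin, 2004; Cai, Jeng and Jin, 2011). Conservative nulls are harder, because their shortage of small $p$-values can mask the excess produced by signals. Zhao, Small and Su (2019) recover power by conditioning on $P_i\le\tau$, and Seo et al. (2026) correct the $p$-values for use in multiple testing. The closest minimax results concern one-sided Gaussian means. Blanchard, Carpentier and Gutzeit (2018) find the Euclidean separation rate of the negative orthant up to logarithmic factors. Carpentier et al. (2021) find the risk of estimating the smallest mean up to constant factors. These results do not give a limiting power function.

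The answer depends on what is known about the nulls. If they are only known to be valid, soft-thresholding is exactly optimal. This follows from the censoring argument of Huber (1965). If they are conservative because Gaussian variances were overstated, soft-thresholding of the log-likelihood ratio remains the best monotone rule, but for weak signals it is far from the best rule. Our main theorem gives the exact limiting maximin power in this second problem, which has $n$ unknown nuisance variances.

The proof builds on several earlier ideas. The duality between approximation and least favorable priors is used by Lepski, Nemirovski and Spokoiny (1999), and by Cai and Low (2011), who obtain a sharp estimation constant. Polyanskiy and Wu (2019) combine it with complex analysis. An inverse trigonometric exponent arises in the deterministic extrapolation of completely monotone functions (Brown and Grabovsky, 2024). Our extremal functions are modeled on those of Chebyshev and Szegő; see Widom (1969). The new step is to construct a test and a pair of mixtures whose constants agree.

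Section 2 formulates the problem. Section 3 treats soft-thresholding, and Section 4 treats overstated variances. Section 5 discusses the scope of the results. The proofs are in the Supplementary Materials.

## 2. Combination Tests and Hypotheses

### 2.1 Combination Tests

A combination test is a function $\varphi:[0,1]^n\to[0,1]$ giving the probability of rejection. It is *monotone* if it is nonincreasing in each argument (Birnbaum, 1954). Fisher's method, the minimal $p$-value, TPM, RTP, the statistic (1) and its omnibus version all give monotone tests. We fix a level $\alpha\in(0,1)$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$ and $L=\log n$.

### 2.2 Hypotheses

Let $S$ be the law of a signal $p$-value, let $\epsilon\in(0,1)$, and let $\mathcal N$ be a class of null laws. For independent $P_1,\dots,P_n$, we test
$$H_0:P_i\sim G_i\qquad\text{vs.}\qquad H_1:P_i\sim\epsilon S+(1-\epsilon)G_i .$$
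Under each hypothesis the laws $G_i\in\mathcal N$ are arbitrary and unknown. The *maximin power* is
$$\Pi_n(\mathcal N)=\sup\Big\{\inf_{H_1}E\varphi:\ \sup_{H_0}E\varphi\le\alpha\Big\}.$$

We study two classes. The class $\mathcal U$ contains all valid laws, that is, those with $G([0,t])\le t$ for all $t$.

For the second class, fix an integer $d\ge1$ and put $k=d/2$. The input statistics are $X_i\in\mathbb R^d$, and $P_i$ is the upper $\chi^2_d$ tail probability at $\|X_i\|^2$. Thus $d=1$ gives two-sided $z$-tests. The class $\mathcal V$ contains the laws of $P_i$ when $X_i\sim N(0,\sigma^2I)$ with $0\le\sigma\le1$, and all their mixtures. It is convenient to work with $Y_i=\|X_i\|^2/2$. When $\sigma^2=1/b$, its density is
$$g_b(y)=b^ky^{k-1}e^{-by}/\Gamma(k).$$
We also use this formula for complex $b$ with $\operatorname{Re}b>0$. There are two signal models.

* **Model R (random effects):** $X_i\sim N(0,I/a)$, with $0<a<1$ fixed. For $d=2$ this means $P_i\sim\text{Beta}(a,1)$.
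* **Model F (fixed effects):** $X_i\sim N(\mu,I)$, with $\|\mu\|^2=2m$, $m=rL$ and $0<r<1$ fixed.

Note that $\mathcal V\subset\mathcal U$, and that both classes are convex and contain the point mass at $P=1$. Replacing each input by 1 with a fixed probability lowers $\epsilon$ and preserves the class. Hence both maximin powers are nondecreasing in $\epsilon$.

## 3. Optimality of Soft-Thresholding

**Theorem 1.** *Suppose $S$ has a continuous, strictly decreasing and unbounded density $s$ on $(0,1]$. Let $\tau\in(0,1)$ be the unique solution of*
$$\epsilon\Big\{\int_0^\tau s(t)\,dt+(1-\tau)s(\tau)\Big\}=1.\tag{2}$$
*Let $\varphi^*$ reject for large values of $\sum_i\{\log s(P_i)-\log s(\tau)\}_+$, randomized to have size $\alpha$ under uniform inputs. For every $n$, this test attains $\Pi_n(\mathcal U)$. It is also maximin among monotone tests for the class $\mathcal V$, with the same worst-case power.*

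For Beta$(a,1)$ signals with $0<a<1$, the test $\varphi^*$ is the TFisher test (1), and its threshold solves
$$\epsilon\,\tau^{a-1}\{a+(1-a)\tau\}=1 .$$
This threshold depends on neither $n$ nor $\alpha$. The next result shows that the logarithmic score in (1) is also asymptotically optimal for Gaussian signals.

**Theorem 2.** *Put $(\varrho,\beta_{\mathcal U})=(1-a,\,1-a)$ in Model R and $(\varrho,\beta_{\mathcal U})=(\sqrt r,\,2\sqrt r-r)$ in Model F.*

*(i) Suppose the solution of (2) satisfies $n\tau\to c\in(0,\infty)$. Then $\Pi_n(\mathcal U)$ and the worst-case power of the size-$\alpha$ test based on $W_s(\tau)$ have the same limit. It is the power of the size-$\alpha$ upper-tail test of*
$$\chi^2_{2N},\ \ N\sim\text{Poisson}(c),\qquad\text{against}\qquad\frac{\chi^2_{2N'}}{1-\varrho},\ \ N'\sim\text{Poisson}\Big(\frac c{1-\varrho}\Big).$$

*(ii) If $\epsilon=n^{-\beta}$, then $\Pi_n(\mathcal U)\to1$ for $0<\beta<\beta_{\mathcal U}$, and $\Pi_n(\mathcal U)\to\alpha$ for $\beta>\beta_{\mathcal U}$.*

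By Theorem 1, $\beta_{\mathcal U}$ is also the detection boundary of monotone tests for the class $\mathcal V$.

## 4. Asymptotic Optimality Under Overstated Variances

### 4.1 The Limiting Maximin Power

In Model R, assume $1/2<a<1$. In Model F, assume $0<r<1/(2\pi)$ and define $a\in(1/2,1)$ by
$$r=\frac{(1-a)^{3/2}}{\pi\sqrt a}.\tag{3}$$
In both cases put
$$u_0=\arccos(2a-1),\qquad\omega=\frac{2u_0}{\pi},\qquad\zeta=\frac a{1-a},$$
$$\kappa(v)=\frac{\sin\pi\omega}{\pi(\cosh2v+\cos\pi\omega)},\qquad p(v)=\frac12\log\Big\{2\pi\kappa(v)\Big(\frac{\cosh v}2\Big)^k\Big\},\qquad J=\int_{-\infty}^\infty p(v)\kappa(v)\,dv .$$
Let $Q_n=1$ in Model R, and let
$$Q_n=\frac{\Gamma(k)(\zeta m)^{1/2-k}e^{\zeta m}}{\sqrt{\pi(1+2a)}}$$
in Model F. Finally, define $\Delta_n>0$ by
$$\Delta_n^2=\frac{64\,n\,(L/\pi)^{k-1}}{(2-\omega)\Gamma(k)}\left\{\frac{(2-\omega)e^J}{8}\,\epsilon Q_n\right\}^{2/\omega}.\tag{4}$$

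**Theorem 3.** *Consider Model R with $1/2<a<1$, or Model F with $0<r<1/(2\pi)$. For every fixed $d\ge1$ and every sequence $\epsilon=\epsilon_n\in(0,1)$,*
$$\Pi_n(\mathcal V)=\Phi(\Delta_n-z_\alpha)+o(1).$$

The noncentrality $\Delta_n$ grows like $\epsilon^{1/\omega}$, rather than linearly in $\epsilon$. In Model R the critical proportion has exact order $(nL^{k-1})^{-\omega/2}$, where $\omega/2=\arccos(2a-1)/\pi$.

For example, take $d=2$ and Beta$(3/4,1)$ signals. The expected number of signals needed has order $n^{1/2}$ when the nulls are uniform, and order $n^{2/3}$ when they range over $\mathcal V$. In the latter case, the best monotone rule needs $n^{3/4+o(1)}$.

### 4.2 The Optimal Test

We seek a score whose mean is bounded under every $g_b$ with $b\ge1$, and is large under the signal. Use the complex coordinate $u$ given by $z=\cos^2(u/2)$, so that $z=a$ corresponds to $u=u_0$.

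Let $\mathcal A$ be the set of finite sums $A(u)=c_0u+\sum_jc_j\sinh(t_ju)$ with real $c_j$ and $t_j>0$. For $A\in\mathcal A$, $\eta\in(0,1)$ and $\lambda>0$, put
$$\Theta(u)=\lambda u+A(u),\qquad q(u)=2\int_0^1(1-t)e^{-tu}dt,\qquad D(u)=\exp\{\eta u^2-\eta^{-1}q(u/\eta^2)\},$$
$$\psi(z)=\tfrac12\{e^{\Theta(u)}D(u)+e^{-\Theta(u)}D(-u)\}.$$
Define $h(0)=0$ and
$$h(y)=\frac{\Gamma(k)y^{1-k}}{2\pi i}\int_{\operatorname{Re}z=1/2}e^{zy}z^{-k}\psi(z)\,dz,\qquad y>0.\tag{5}$$
The mean of $h$ under $g_b$ is $\psi(b)$. Let $\bar h(y)=h(y)I(y\le0.9L)$ and $\sigma_n^2=n^{-1}\int\bar h^2g_1$, and set
$$T=\frac1n\sum_i\bar h(Y_i),\qquad\hat w=\frac1{n^2\sigma_n^2}\sum_i\bar h(Y_i)^2 .$$
The test rejects when
$$T>1+3\eta-\hat w+z_\alpha\sigma_n\sqrt{\hat w}.\tag{6}$$

Roughly, $\hat w$ estimates the fraction of nearly uniform nulls. These supply the variance of $T$, while the remaining nulls supply its bias. The proof of Theorem 3 specifies $\lambda$, $A$ and $\eta$ for which the worst-case power of (6) comes arbitrarily close to the limit. One fixed choice attains the optimal order without knowledge of the signal.

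**Theorem 4.** *There is a sequence of tests, depending only on $n,d,\alpha$ and having level $\alpha$ over $\mathcal V$ for large $n$, with the following property. For each model in Theorem 3 and each $\delta>0$, there is $\Delta_0$ such that the worst-case power is eventually at least $1-\delta$ whenever $\Delta_n\to\Delta\in[\Delta_0,\infty)$.*

### 4.3 The Detection Boundary

**Theorem 5.** *In Model F let $\epsilon=n^{-\beta}$ with $\beta>0$. With $a$ given by (3), define*
$$\beta_{\mathcal V}(r)=\begin{cases}\pi^{-1}\{\arccos(2a-1)+\sqrt{a(1-a)}\},&0<r<1/(2\pi),\\ 1/2+r,&1/(2\pi)\le r\le1/4,\\ 2\sqrt r-r,&1/4<r<1.\end{cases}$$
*Then $\Pi_n(\mathcal V)\to1$ if $\beta<\beta_{\mathcal V}(r)$, and $\Pi_n(\mathcal V)\to\alpha$ if $\beta>\beta_{\mathcal V}(r)$.*

The last two pieces are the Ingster–Donoho–Jin boundary for uniform nulls. The first piece equals $r\zeta+\omega/2$, and
$$r\zeta+\omega/2>r\zeta+1/(1+\zeta)\ge2\sqrt r-r .$$
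Monotone tests therefore miss the boundary exactly when $r<1/4$.

## 5. Discussion

Soft-thresholding is the best protection against null $p$-values that are conservative in an arbitrary way. When conservativeness comes from overstated Gaussian variances, the null density is analytic, and its behavior at moderate $p$-values constrains its tail. An oscillating score can use this constraint, whereas a monotone rule cannot improve on its guarantee over $\mathcal U$.

All the results assume independence. The test (6) relies on the Gaussian scale model and is not claimed to be valid over $\mathcal U$. The sharp constant is attained with knowledge of the signal parameters, and Theorem 4 adapts only up to constants. For $r\ge1/(2\pi)$ we determine the exponent but not the limiting power. The asymptotics are driven by $\log n$, and we have not studied the performance of (6) at moderate $n$.

## 6. Supplementary Materials

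Throughout, $C$ denotes a constant that may depend on fixed parameters, including $A$ and $\eta$, but not on $n$. Bounds involving $C_N$ hold for every $N$.

### 6.1 Proof of Theorem 1

The expression in braces in (2) equals $\int_0^1\max\{s(t),s(\tau)\}dt$. It decreases continuously and strictly from $\infty$ to 1, so $\tau$ exists and is unique. Put
$$s^*=\epsilon\max\{s,s(\tau)\}=\epsilon s+(1-\epsilon)s_0,\qquad s_0=\frac{\epsilon\{s(\tau)-s\}_+}{1-\epsilon}.$$
Then $s_0$ is a nondecreasing density supported on $[\tau,1]$, so it belongs to $\mathcal U$. The test $\varphi^*$ is the Neyman–Pearson test of uniform inputs against inputs with density $s^*$. Its power $\Pi^*$ at $s^*$ is therefore an upper bound for $\Pi_n(\mathcal U)$.

Since $\varphi^*$ is monotone, it has level $\alpha$ over $\mathcal U$. Its scores are nonnegative and vanish on the support of $s_0$. Replacing $s_0$ by any laws $G_i$ can thus only increase its power. Hence $\Pi_n(\mathcal U)=\Pi^*$.

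Finally, consider a monotone test of level $\alpha$ over $\mathcal V$. Its power when every $G_i$ is the point mass at 1 is at most its power at $s^*$, which is at most $\Pi^*$. ∎

### 6.2 Proof of Theorem 2

As a function of $y$, the density $s$ equals $a^ke^{(1-a)y}$ in Model R. In Model F it equals
$$e^{-m}\Gamma(k)(my)^{(1-k)/2}I_{k-1}(2\sqrt{my}),$$
with logarithmic derivative $\sqrt{m/y}\,(I_k/I_{k-1})(2\sqrt{my})$. The ratio of modified Bessel functions tends to 1 at infinity, as does the hazard rate of $g_1$. The value of $y$ corresponding to $\tau\sim c/n$ is $L+o(L)$. It follows that $s(\tau)=n^{\beta_{\mathcal U}+o(1)}$ and
$$s(t\tau)/s(\tau)\to t^{-\varrho},\qquad0<t<1.$$
For some $\varrho'<1$, this ratio is eventually bounded by $t^{-\varrho'}$. By (2), $\epsilon s(\tau)\to1$.

The point process $\{P_i/\tau:P_i\le\tau\}$ therefore converges in total variation to a Poisson process on $(0,1)$. Its intensity is $c$ under uniform inputs and $ct^{-\varrho}$ under $s^*$. Both $\varphi^*$ and $W_s(\tau)$ are functions of this process. Both tests have their smallest power at $s^*$, as in Section 6.1. In the limit experiment the log-likelihood ratio is $\varrho W_s/2$ plus a constant, and $W_s$ has the stated laws. This proves (i).

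The limiting power tends to $\alpha$ as $c\to0$ and to 1 as $c\to\infty$. Each fixed $c$ corresponds to $\epsilon=n^{-\beta_{\mathcal U}+o(1)}$, so monotonicity in $\epsilon$ gives (ii). ∎

### 6.3 Two Lemmas

Write $u=x+iv$. The map $z=\cos^2(u/2)$ takes the strip $|x|<\pi$ onto $\mathbb C\setminus(-\infty,0]$ and identifies $u$ with $-u$. Even analytic functions of $u$, such as $\psi$, are therefore analytic in $z$. When regarding $u$ as a function of $z$, we take $x\ge0$. We have
$$2\operatorname{Re}z-1=\cos x\cosh v,\qquad2|z|=\cosh v+\cos x,\qquad2|1-z|=\cosh v-\cos x.\tag{7}$$
The axis $x=0$ corresponds to $z\in[1,\infty)$. The line $x=\pi/2$ corresponds to $z=1/2+it$, where $v=-\operatorname{arcsinh}2t$ and $|dt|=|z|\,|dv|$.

The Poisson kernel of the strip $0<x<\pi/2$ at $u_0$ equals $\kappa$ on the right side, where it has mass $\omega$. On the left side it equals
$$\kappa_0(v)=\frac{\sin\pi\omega}{\pi(\cosh2v-\cos\pi\omega)},$$
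with mass $1-\omega$.

Each $A\in\mathcal A$ is odd, is imaginary on $x=0$, and has bounded derivatives on vertical strips. Put $p_A(v)=\operatorname{Re}A(\pi/2+iv)$. Then $A(u_0)=\int p_A\kappa$, and $p_A$ can be any cosine polynomial. Approximate the periodic extension of $p|_{[-M,M]}$ uniformly within $1/M$. This gives $A_M\in\mathcal A$ such that, as $M\to\infty$,
$$p_{A_M}\to p\ \text{ pointwise},\qquad\sup_M|p_{A_M}(v)|\le C(1+|v|),\qquad A_M(u_0)\to J.\tag{8}$$

**Lemma 1.** *Let $\rho_\lambda$ be bounded in the Schwartz space and converge in $L^2$ to $\rho$ as $\lambda\to\infty$. Put*
$$H(y)=\frac1{2\pi}\int e^{ity-i\lambda\operatorname{arcsinh}2t}\rho_\lambda(t)\,dt .$$
*Then $\sup_{0\le y\le1}|H(y)|\le C_N\lambda^{-N}$. For every real $c$, with $z=1/2+it$,*
$$\int_1^\infty(y/\lambda)^c|H(y)|^2dy\to\frac1{2\pi}\int|z|^{-c}|\rho(t)|^2dt .$$

*Proof.* Let $F(t)=e^{-i\lambda\operatorname{arcsinh}2t}\rho_\lambda(t)$. The derivative of $\operatorname{arcsinh}2t$ is $1/|z|$. By Plancherel's identity,
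$$\int_{\mathbb R}e^{i\xi y/\lambda}|H|^2dy=\frac1{2\pi}\int F(t-\xi/\lambda)\overline{F(t)}\,dt\to\frac1{2\pi}\int e^{i\xi/|z|}|\rho|^2dt .$$
So the image of $|H|^2dy$ under $y\mapsto y/\lambda$ converges weakly to the image of $|\rho|^2dt/2\pi$ under $t\mapsto1/|z|$. Its moment of order $2j$ is $\lambda^{-2j}\|F^{(j)}\|_2^2/2\pi$, which is bounded. It remains to control small positive $y/\lambda$.

Let $1/\lambda\le\delta\le1/36$. Split $\rho_\lambda$ by a smooth cutoff that equals 1 for $|t|\le\delta^{-1/2}$ and 0 for $|t|\ge2\delta^{-1/2}$. The outer part has $L^1$ and $L^2$ norms at most $C_N\delta^N$. On the support of the inner part, $1/|z|-y/\lambda\ge1/(2|z|)$ for $0\le y\le\delta\lambda$. Repeated integration by parts bounds its contribution to $H(y)$ by $C_N\lambda^{-N}$, uniformly in $\delta$.

Hence $\int_0^{\delta\lambda}|H|^2\le C_N\delta^N$, which makes all negative powers uniformly integrable on $y\ge1$. Taking $\delta=1/\lambda$ gives the bound on $[0,1]$. ∎

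The second lemma reduces Model F to Model R. Let $g^*$ be the density of $Y$ for a signal. In Model R put $\mathcal Tf=f(a)$. In Model F put
$$\mathcal Tf=\frac{\Gamma(k)m^{1-k}}{2\pi i}\int_{\mathcal C}e^{m\xi}\xi^{-k}f\Big(\frac\xi{1+\xi}\Big)d\xi,$$
where $\mathcal C$ is the positively oriented boundary of $\{\operatorname{Re}\xi<\zeta,\ |\operatorname{Im}\xi|<2+\zeta\}$. On $\mathcal C$, the point $z=\xi/(1+\xi)$ avoids $[1,\infty)$. It satisfies $|1-z|\le1-a$, with equality only at $z=a$.

**Lemma 2.** *Consider Model F.*

*(i) For any fixed $\zeta>0$ and $a=\zeta/(1+\zeta)$, we have $g^*(y)=\mathcal T[z\mapsto g_z(y)]$ and $g^*\le Cm^{1-k}e^{\zeta m}g_a$.*

*(ii) Assume (3) and $\lambda=L/\pi+O(\log L)$. If $|f_n|\le C_0(1+|\xi|)^2$ on $\mathcal C$, then $|\mathcal T[e^{\lambda u}f_n]|\le CC_0Q_ne^{\lambda u_0}$. If also $f_n\to f$ uniformly near $a$, with $f$ continuous, then*
$$\mathcal T[e^{\lambda u}f_n]=Q_ne^{\lambda u_0}\{f(a)+o(1)\}.$$

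*Proof.* We have $\Gamma(k)\xi^{-k}g_z(y)=y^{k-1}e^{-y}(1+\xi)^{-k}e^{y/(1+\xi)}$. Expanding the last exponential and applying Hankel's formula gives
$$\mathcal T[g_z(y)]=y^{k-1}e^{-y-m}\sum_{j\ge0}\frac{(my)^j}{j!\,\Gamma(k+j)}=g^*(y).$$
The bound in (i) follows from $|g_z|\le Cg_a$ on the contour.

For (ii), note that $u=2\operatorname{arccot}\sqrt\xi$. By (3),
$$u'(\zeta)=-\pi r,\qquad u''(\zeta)=\pi r(1+2a)/(2\zeta).$$
By the last identity in (7), $\operatorname{Re}u$ is uniformly less than $u_0$ on $\mathcal C$ outside any neighborhood of $\zeta$. That part of the contour is exponentially negligible. At $\xi=\zeta+it$,
$$m\xi+\lambda u=m\zeta+\lambda u_0+it(m-\pi r\lambda)-\lambda u''(\zeta)t^2/2+O(\lambda|t|^3).$$
Since $m-\pi r\lambda=o(\sqrt\lambda)$, Laplace's method gives both assertions, with the factor $\Gamma(k)m^{1-k}\zeta^{-k}e^{\zeta m}\{2\pi\lambda u''(\zeta)\}^{-1/2}\sim Q_n$. ∎

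In Model R, the identity in (i) and the conclusions of (ii) hold trivially. In both models, $g^*\le C\sqrt L\,Q_ng_a$.

### 6.4 Proof of Theorem 3

By subsequences and monotonicity in $\epsilon$, we may assume $\Delta_n\to\Delta\in(0,\infty)$. Choose $\lambda$ so that
$$\epsilon Q_ne^{\lambda u_0+J}=8/(2-\omega).\tag{9}$$
Since $e^{\pi\lambda}=(e^{\lambda u_0})^{2/\omega}$, equation (4) gives $\lambda=L/\pi+O(\log L)$ and
$$\frac{\Gamma(k)\lambda^{1-k}e^{\pi\lambda}}{4n}\to\theta^2,\qquad\theta^2=\frac{16}{(2-\omega)\Delta^2}.\tag{10}$$
Strict concavity of $\arccos$ on $[0,1]$ gives
$$\arccos(2\gamma-1)>\pi(1-\gamma),\qquad1/2<\gamma<1.\tag{11}$$
In particular $\omega/2>1-a$, and so
$$\epsilon g^*\le L^Cn^{-(1-a)}g_a.\tag{12}$$
Fix $A$ and $\eta$. We let $n\to\infty$ first, then take $A=A_M$ with $M\to\infty$, and finally let $\eta\to0$.

**Step 1: means of the score.** By (7), $|\psi(z)|\le C_Ne^{\lambda x}|z|^{-N}$ for $\operatorname{Re}z\ge1/4$. The line in (5) can therefore be moved within this half-plane, and Laplace inversion gives $\int hg_z=\psi(z)$ for $\operatorname{Re}z>1/4$. The score is real by conjugation symmetry. The lines $\operatorname{Re}z=1/2$, $1/4$ and $1/y$ give
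$$|h(y)|\le Cy^{1-k}\min\{e^{\pi\lambda/2+y/2},\,e^{2\pi\lambda/3+y/4}\},\qquad|h(y)|\le C_Ne^{\pi\lambda/2}y^N\ \ (y\le1).\tag{13}$$
Thus $\sup|\bar h|\le L^Cn^{0.95}=o(n)$.

For $y\ge1$ and $b\ge1$ we have $g_b\le Cg_1$. By (12) and (13), uniformly in $b\ge1$,
$$\int_{0.9L}^\infty|h|\,(g_b+\epsilon g^*)\le L^Cn^{2/3-0.675}\to0 .$$
Hence $\int\bar hg_b=\psi(b)+o(1)$. By Lemma 2 and (9),
$$\epsilon\int\bar hg^*=\epsilon\mathcal T\psi+o(1)\to B:=\frac{4e^{A(u_0)-J}D(u_0)}{2-\omega}.$$

**Step 2: second moments.** We can write $h(y)=\frac12\Gamma(k)e^{\pi\lambda/2}y^{1-k}e^{y/2}H(y)$, where $H$ is as in Lemma 1 with
$$\rho_\lambda=z^{-k}e^{A(u)}\{D(u)+e^{-2\Theta(u)}D(-u)\},\qquad u=\pi/2+iv.$$
The factor $e^{\eta u^2}$ in $D$ makes this family bounded in the Schwartz space.

For $y\le1$, Lemma 1 and (13) give $|H|\le C_N\min(y^N,\lambda^{-N})$. This range is therefore negligible under any power weight. Also $\int_{0.9L}^\infty h^2g_1\le L^Cn^{4/3-0.45}=o(n)$. Lemma 1 with $c=1-k$ now gives
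$$\sigma_n^2\to\sigma_*^2:=\frac{\theta^2}{2\pi}\int|z|^{-k}e^{2p_A}|D|^2dv=\theta^2\int\kappa\,e^{2(p_A-p)}|D(\pi/2+iv)|^2dv .$$
By (12), $\epsilon g^*/g_1\to0$ uniformly on $(0,0.9L]$. Hence $\epsilon\int\bar h^2g^*=o(n)$.

Put $w(b)=\int\bar h^2g_b/(n\sigma_n^2)$. We claim that
$$\Big|\int\bar hg_b\Big|+w(b)\le1+2\eta+o(1)\quad\text{uniformly in }b\ge1.\tag{14}$$
Since $\operatorname{Re}q(iv)=2(1-\cos v)/v^2\ge0$, we have $|\psi(b)|\le|D(iv)|\le1$ at $b=\cosh^2(v/2)$. Moreover, $D(0)=e^{-1/\eta}\le\eta$ and $w(b)\le b^k$. This proves (14) on $[1,1+\delta]$ for some fixed $\delta>0$. For $b\ge1+\delta$ we have $g_b/g_1\le Cy^{-k}$, so Lemma 1 with $c=1-2k$ gives $w(b)=O(\lambda^{-k})$ uniformly. This proves (14). For a null with variance zero, both terms in (14) vanish.

**Step 3: size and power.** Take any sequence of null laws $G_1,\dots,G_n$. Let $w_n$ be the average of $w(b)$ over their mixing distributions. Pass to a subsequence along which $w_n\to w\in[0,3]$.

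Under either hypothesis, the means $E\bar h(Y_i)$ are bounded and $\sup|\bar h|=o(n)$. Chebyshev's inequality gives $\hat w\to w$ in probability. Lindeberg's theorem gives $T-ET\Rightarrow N(0,\sigma_*^2w)$, with a degenerate limit if $w=0$.

Under $H_0$, (14) gives $ET\le1+2\eta-w+o(1)$. The limiting rejection probability of (6) is thus at most $1-\Phi\{z_\alpha+\eta/(2\sigma_*)\}<\alpha$. The sequence of null laws was arbitrary, so the test has level $\alpha$ for large $n$.

Under $H_1$, we have $ET\ge B-(1+2\eta-w)+o(1)$. Suppose $B>2+5\eta$. If $w=0$, the power tends to 1. Otherwise its lower limit is at least
$$\Phi\Big(\frac{B-2-5\eta+2w}{\sigma_*\sqrt w}-z_\alpha\Big)\ge\Phi\Big(\frac{\sqrt{8(B-2-5\eta)}}{\sigma_*}-z_\alpha\Big).\tag{15}$$

Now let $M\to\infty$ and then $\eta\to0$. Use (8), the bound $|q(u)|\le2/\operatorname{Re}u$ for $\operatorname{Re}u>0$, and dominated convergence. They give $B\to4/(2-\omega)$ and $\sigma_*^2\to\theta^2\omega$. By (10), the right side of (15) tends to $\Phi(\Delta-z_\alpha)$. Therefore
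$$\liminf\Pi_n(\mathcal V)\ge\Phi(\Delta-z_\alpha).$$

**Step 4: interpolation by null densities.** Let $z_1=\cos^2(u_1/2)$ be a point at which $\mathcal T$ evaluates its argument, so that $0<\operatorname{Re}u_1<\pi/2$. Put
$$K(u,u_1)=\frac{2\sin2u_1}{\cos2u_1-\cos2u}=\frac{\sin2u_1}{4(z_1-z)(z_1+z-1)}.\tag{16}$$
In the strip $|x|\le\pi/2$, its only poles are $\pm u_1$, with residues $\pm1$. Also
$$K(\pi/2+iv,u_0)=2\pi\kappa(v),\qquad K(iv,u_0)=-2\pi\kappa_0(v).$$

In this strip, $\Theta(x+iv)=\Theta(iv)+\lambda x+O(|x|)$. For large $\lambda$, the zeros of $\sinh\Theta$ are therefore the simple zeros $iv_j$ defined by $\Theta(iv_j)=i\pi j$, $j\in\mathbb Z$. Uniformly in $j$, we have $v_{j+1}-v_j\sim\pi/\lambda$ and $\Theta'(iv_j)\sim\lambda$. Put $b_j=\cosh^2(v_j/2)\ge1$.

Apply the residue theorem on the strip to the odd function $g_z(y)K(u,u_1)e^{\eta u^2}/\sinh\Theta(u)$. Use horizontal sides at heights where $\Theta(iv)\in i\pi(\mathbb Z+1/2)$. On these sides $|\sinh\Theta|\ge1$ for large $\lambda$, so their contributions tend to zero. The two vertical sides contribute equally, as do the poles $\pm u_1$. We obtain
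$$\frac{e^{\eta u_1^2}g_{z_1}(y)}{\sinh\Theta(u_1)}=\sum_j\frac{(-1)^{j+1}K(iv_j,u_1)e^{-\eta v_j^2}}{2\Theta'(iv_j)}g_{b_j}(y)+\frac1{2\pi}\int_{x=\pi/2}\frac{g_z(y)K(u,u_1)e^{\eta u^2}}{\sinh\Theta(u)}dv .$$

Define $K_n(u)=\epsilon\mathcal T[e^{-\eta u_1^2}\sinh\Theta(u_1)K(u,u_1)]$, where $\mathcal T$ acts on $z_1$. Lemma 2(i) gives
$$\epsilon g^*=\int g_b\,\nu(db)+R,\tag{17}$$
where
$$\nu=\sum_j\frac{(-1)^{j+1}K_n(iv_j)e^{-\eta v_j^2}}{2\Theta'(iv_j)}\delta_{b_j},\qquad R(y)=\frac1{2\pi}\int_{x=\pi/2}\frac{g_z(y)K_n(u)e^{\eta u^2}}{\sinh\Theta(u)}dv .$$
Both are real by conjugation symmetry.

To justify these operations, fix $\gamma\in(1/2,a)$. We have $\operatorname{Re}z_1\ge a$. In Model F, the distance from $z_1$ to $[1,\infty)$ is at least $C^{-1}(1+|\xi|)^{-2}$. By (16), $|K|\le C(1+|\xi|)^2|z|^{-2}$ when $z\in[1,\infty)$ or $1-\gamma\le\operatorname{Re}z\le\gamma$. This permits the interchange of integrals and sums. On the same sets, Lemma 2(ii) and (9) give
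$$|K_n|\le C|z|^{-2},\qquad K_n\to B'K(\cdot,u_0)\ \text{ locally uniformly},\qquad B'=\frac{4e^{A(u_0)-J-\eta u_0^2}}{2-\omega}.$$

**Step 5: the size of the two terms.** The total variation norm of $\nu$ is bounded by a Riemann sum, so
$$\limsup\|\nu\|\le B'\int\kappa_0=B'(1-\omega).$$
Next, $R(y)=2e^{-\pi\lambda/2}y^{k-1}e^{-y/2}\overline{H(y)}/\Gamma(k)$, where $H$ is as in Lemma 1 with
$$\overline{\rho_\lambda}=z^k|z|^{-1}K_n(u)e^{\eta u^2-A(u)}\{1-e^{-2\Theta(u)}\}^{-1}.$$
Cauchy's estimates for $K_n$ show that this family is bounded in the Schwartz space. Lemma 1 with $c=k-1>-1$ gives
$$n\int\frac{R^2}{g_1}\to\Lambda:=\frac{B'^2}{\theta^2}\int\kappa\,e^{2(p-p_A)}e^{2\eta(\pi^2/4-v^2)}dv.\tag{18}$$

We also need pointwise bounds. Since $H$ is bounded, $|R|/g_1\le Ce^{-\pi\lambda/2+y/2}$. Now move the line of integration to $\operatorname{Re}z=\gamma$, where $x\ge\arccos(2\gamma-1)$ by (7). This gives
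$$|R(y)|\le Ce^{-\lambda\arccos(2\gamma-1)}y^{k-1}e^{-\gamma y}.$$
By (11), for a fixed $\vartheta\in(1/2,1)$ close enough to 1,
$$\sup_{y\le\vartheta L}|R|/g_1\to0,\qquad n\int_{\vartheta L}^\infty|R|\to0.\tag{19}$$

Let $c_n=\int R$, which is $O(n^{-1/2})$ by (18). Replace $R$ by $R-c_ng_1$ and $\nu$ by $\nu+c_n\delta_1$. This preserves (17), (19) and the bound on $\|\nu\|$, and it does not increase $\int R^2/g_1$. Now $\int R=0$, and $\nu$ has total mass $\epsilon\to0$.

**Step 6: the least favorable pair.** Write $\nu=\nu_+-\nu_-$ and put $w_n^*=1-\|\nu_+\|$. Then $\liminf w_n^*\ge w^*:=1-B'(1-\omega)/2$, which is positive for large $M$. Define
$$f_0=w_n^*g_1+\int g_b\,\nu_+(db),\qquad f_1=\epsilon g^*+w_n^*g_1+\int g_b\,\nu_-(db).$$
These are probability densities. Independent samples from them satisfy $H_0$ and $H_1$, respectively. By (17), $f_1=f_0+R$.

Put $\ell_n=(R/f_0)I(y\le\vartheta L)+\int_{\vartheta L}^\infty R$. By (19), the density $f_0(1+\ell_n)$ is within $o(1/n)$ of $f_1$ in total variation, so it may replace $f_1$. Since $f_0\ge w_n^*g_1$,
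$$\int\ell_nf_0=0,\qquad\sup|\ell_n|\to0,\qquad\limsup n\int\ell_n^2f_0\le\Lambda/w^* .$$
Along a subsequence on which $n\int\ell_n^2f_0\to V$, the log-likelihood ratio $\sum_i\log\{1+\ell_n(Y_i)\}$ converges under $f_0$ to $N(-V/2,V)$. The Neyman–Pearson lemma and Le Cam's third lemma then give
$$\limsup\Pi_n(\mathcal V)\le\Phi\big(\sqrt{\Lambda/w^*}-z_\alpha\big).$$
Let $M\to\infty$ and then $\eta\to0$. By (8), (10) and dominated convergence,
$$B'\to\frac4{2-\omega},\qquad w^*\to\frac\omega{2-\omega},\qquad\Lambda\to\frac{\Delta^2\omega}{2-\omega}.$$
Thus $\Lambda/w^*\to\Delta^2$, which matches Step 3. ∎

### 6.5 Proof of Theorem 4

Use (6) with $A=0$ and $\eta=1/2$. Take for $\lambda$ the large solution of $\Gamma(k)\lambda^{1-k}e^{\pi\lambda}=4n$. None of these choices involves the signal.

If $\Delta_n\to\Delta\in(0,\infty)$, then (4) shows that $\epsilon Q_ne^{\lambda u_0}$ converges to a positive constant times $\Delta^\omega$. Steps 1–3 above apply up to (15), with $\theta=1$ and with $B$ a positive constant times $\Delta^\omega$. The value $\sigma_*$ does not depend on $\Delta$. Hence the bound (15) tends to 1 as $\Delta\to\infty$. ∎

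### 6.6 Proof of Theorem 5

For $r<1/(2\pi)$, equation (4) gives $\Delta_n^2=n^{1+2(r\zeta-\beta)/\omega+o(1)}$. Since $r\zeta=\sqrt{a(1-a)}/\pi$, the result follows from Theorem 3.

Now let $r\ge1/(2\pi)$. Lemma 2(i), with $\zeta=1$ and with $\zeta=r^{-1/2}-1$, gives
$$g^*\le L^Cn^rg_{1/2},\qquad g^*\le L^Cn^{\sqrt r-r}g_{1-\sqrt r}.\tag{20}$$

*Impossibility.* We use the classical argument with uniform nulls. The squared Hellinger distance between the two product laws is at most
$$n\epsilon^2\Big(1+\int_0^L\frac{g^{*2}}{g_1}\Big)+n\epsilon\int_L^\infty(g^*+g_1).$$
In the first integral, use the first bound of (20) if $r\le1/4$ and the second otherwise. Use the second bound in the last integral. The total is at most $L^C\{n^{2(\beta_{\mathcal V}-\beta)}+n^{2\sqrt r-r-\beta}\}$, which tends to zero when $\beta>\beta_{\mathcal V}(r)$.

*Detection.* For $r\ge1/4$, apply Theorem 2(ii). For $1/(2\pi)\le r<1/4$, monotonicity in $\epsilon$ lets us assume $2\sqrt r-r\le\beta<1/2+r$. Define $h$ by (5), now with
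$$\psi(z)=e^{-y_0(z-1/2)}e^{u^2}\cosh\lambda u,\qquad\lambda=L/\pi,\qquad y_0=(4r-2/\pi)L\ge0 .$$
Then $|\psi|\le1$ on $[1,\infty)$. As in Step 1, $|h|\le C\sqrt n\,y^{1-k}e^{y/2}$ for $y\ge1$, and $|h|\le C\sqrt n$ for $y\le1$.

Evaluate $\int hg^*=\mathcal T\psi$ on the contour with $\zeta=1$. The exponent $m\xi+\lambda u-y_0(z-1/2)$ has derivative $m-\lambda/2-y_0/4=0$ at $\xi=1$. Its second derivative there is positive and of order $L$. Also $|e^{-y_0(z-1/2)}|\le1$ on the contour. Laplace's method, as in Lemma 2, gives $\int hg^*=n^{1/2+r+o(1)}$.

Let $\bar h=hI(y\le L)$. The bounds on $h$ and the second bound in (20) give, uniformly in $b\ge1$,
$$\int_L^\infty|h|\,(g_b+\epsilon g^*)\le L^C,\qquad\int\bar h^2(g_b+\epsilon g^*)\le nL^C .$$
Thus $T=n^{-1}\sum_i\bar h(Y_i)$ has variance at most $L^C$ under both hypotheses. Its mean is at most $L^C$ under $H_0$ and equals $n^{1/2+r-\beta+o(1)}$ under $H_1$. By Chebyshev's inequality, rejecting when $T>n^{(1/2+r-\beta)/2}$ makes both error probabilities tend to zero uniformly. ∎
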